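\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, booktabs}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Eff}{\mathrm{Eff}}
\newcommand{\VIF}{\mathrm{VIF}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\,\mathrm{d}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Monotone Tie-breaker Designs for Nonparametric Models with Low-order Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

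\begin{document}
\maketitle

\begin{abstract}
A tie-breaker design (TBD) randomizes only the subjects whose priority score is near a cutoff, and a regression discontinuity design (RDD) randomizes nobody. Neither has overlap, and design theory has reached the remaining subjects through parametric models. We let the baseline and the treatment effect be sums of arbitrary functions of at most $k$ covariates each. Let $\omega$ be the smallest probability of either treatment level given the covariates in any one term. For independent or weakly dependent covariates, and any design that is monotone in each covariate, we show that the worst-case efficiency for the whole effect function, relative to a randomized trial, lies between $c\,\omega^{k+1}/\log^{a}(e/\omega)$ and $4\omega$. The constants do not depend on the number of covariates, and no smoothness is needed. The exponent $k+1$ is best possible, and monotonicity cannot be dropped. In this setting even an RDD identifies the effect throughout the population, provided that $\omega>0$. For independent covariates and an additive score with uniformly small terms, we find the exact limiting efficiency. For additive models it agrees with the Gaussian linear formula of Morrison and Owen. With pairwise interactions, randomizing the middle half of the subjects cuts the limiting variance inflation for the average effect from $15.1$ to $3.4$.
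\end{abstract}

\section{Introduction}

Programs that ration a benefit, such as a scholarship or a hospital bed, often combine many measurements on each applicant into one priority score. Treating exactly the applicants above a cutoff gives a regression discontinuity design (RDD). Holding a lottery in a window around the cutoff gives a tie-breaker design (TBD). Both respect the priorities better than a randomized controlled trial (RCT) does. The design problem is to say how much information they lose.

With one covariate there are two very different answers. In a linear model with a Gaussian covariate, the RDD inflates the variance by a factor of only about $2.75$ (Goldberger, 1972). In a nonparametric model, the effect is not identified outside the window. Morrison and Owen (2024) extended the linear theory to many covariates, and found that the loss for Gaussian covariates does not depend on their number. They pointed out that the lack of overlap rules out the usual semiparametric methods, and they left multivariate nonparametric models, such as splines, for future work.

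We show that for a large class of such models it is the first answer that carries over. Suppose that the response has interactions of order at most $k$, of arbitrary shape. If we fix $k$ covariates, then the other covariates may still move a subject's score across the cutoff. In that case both treatment levels occur at every value of those $k$ covariates. We call this marginal overlap. It is necessary for stable estimation, and for general assignment rules it is not sufficient. Our main theorem says that it is sufficient when the rule is monotone and the covariates are independent or weakly dependent, with a bound that is free of the dimension. Monotonicity is usually imposed for fairness, at some cost in efficiency. Here it is what makes extrapolation possible.

Section~\ref{sec:setup} gives the model and the assumptions. Section~\ref{sec:eff} contains the efficiency bound, Theorem~\ref{thm:main}, and Theorem~\ref{thm:sharp} there shows that its exponent is optimal. The same section derives estimators in Theorem~\ref{thm:est} and exact limiting efficiencies in Theorem~\ref{thm:limit}. Section~\ref{sec:gain} compares efficiency with short-term gain, and Section~\ref{sec:disc} discusses the limitations. The longer proofs are in Appendix~\ref{sec:proofs}.

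\subsection{Tie-breaker designs}

Owen and Varian (2020) quantified the tradeoff between efficiency and gain in a two-line regression. Li and Owen (2023) found the optimal designs for that model, with and without monotonicity. The prospective information matrix that we generalize is from Morrison and Owen (2024). Kluger and Owen (2023) studied kernel regression on a scalar running variable, where inference is confined to the window. Wilder and Welle (2024) optimize treatment probabilities for estimators that need no outcome model, which requires randomizing the population of interest.

\subsection{Extrapolation without overlap}

Effects away from an RDD cutoff have been identified through conditional independence of the running variable (Angrist and Rokkanen, 2015) and through comonotonicity of the two mean responses (Deaner and Kwon, 2025). Cai et al.\ (2025) give general identification conditions that cover polynomial outcome models. D'Amour et al.\ (2021) explain why strict overlap becomes restrictive as covariates are added.

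Our models are the functional ANOVA models of Stone (1994) and Huang (1998). Their theory takes the design density to be bounded away from zero, which fails in each arm of a TBD. The closest earlier work is by Dong and Ma (2022), who ask when additive models extrapolate between distributions with comparable marginals. They prove bounds for Gaussian designs, and for discrete designs in terms of a Laplacian eigenvalue that is assumed to be positive. They also note that overlapping marginals do not suffice. For monotone assignment, Theorem~\ref{thm:main} needs no such eigenvalue assumption on the treated population, and it covers every interaction order.

\subsection{Inequalities for low-degree functions}

Theorem~\ref{thm:main} bounds the norm of a function by its norm on a subset. For polynomials under a log-concave law, such bounds follow from Carbery and Wright (2001). Kalavasis et al.\ (2024) apply them to transfer learning, and give a version on the Boolean cube for functions with small influences. Our functions need not be polynomials, have small influences, or have more than two moments.

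The main step is a Markov-type inequality on increasing subsets of the cube, Lemma~\ref{lem:markov}. It bounds the energy of a polynomial along the edges inside the set from above. Fei and Ferreira Pinto (2025) bound the same energy from below, in a Poincar\'e inequality. We borrow three ideas. Induction on the degree through an integration by parts is used for Gaussian polynomials by Nourdin and Poly (2013), following Shigekawa. Splitting a cube into well-behaved subcubes is in the spirit of Diakonikolas et al.\ (2010). The Gaussian substitution behind Theorem~\ref{thm:limit} is that of Mossel et al.\ (2010).

\section{Setup}\label{sec:setup}

We observe $n$ independent copies of $(X,Z,Y)$. The covariate vector $X=(X_1,\dots,X_d)\in\bbR^d$ has distribution $P_X$, and $X_S$ and $X_{-S}$ are its entries inside and outside a set $S$. A design is a measurable function $p:\bbR^d\to[0,1]$, and the treatment $Z\in\{-1,1\}$ is drawn with $\bbP(Z=1\mid X)=p(X)$. The response is
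\begin{equation}\label{eq:model}
Y=\beta(X)+Z\gamma(X)+\varepsilon,\qquad \bbE[\varepsilon\mid X,Z]=0,
\end{equation}
so the treatment effect at $x$ is $2\gamma(x)$. Unmarked norms and inner products of functions are those of $L^2$.

A \emph{model of order $k$} is a nonempty family $\cS$ of subsets of $\{1,\dots,d\}$ that is closed under taking subsets and has $|S|\le k$ for all $S\in\cS$. Let $H=H(\cS)$ be the closure in $L^2(P_X)$ of the functions
\begin{equation}\label{eq:anova}
f(x)=\sum_{S\in\cS}f_S(x_S),\qquad \bbE[f_S(X_S)^2]<\infty .
\end{equation}
The model states that $\beta,\gamma\in H$. The \emph{full} model of order $k$ uses every $S$ with $|S|\le k$. For $k=1$ this is the additive model.

\begin{definition}[Monotone design]
A design $p$ is \emph{monotone} if there are measurable functions $r_1,\dots,r_d:\bbR\to\bbR$ such that $p(x)\le p(x')$ whenever $r_j(x_j)\le r_j(x_j')$ for all $j$.
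\end{definition}

Every nondecreasing function of an additive score $R=\sum_jr_j(X_j)$ is monotone. This covers the linear and the pure quadratic scores of Morrison and Owen (2024). In particular it covers the three-level TBD
\begin{equation}\label{eq:tbd}
p(X)=\begin{cases}1,&R\ge\Delta\\ 1/2,&|R|<\Delta\\ 0,&\text{otherwise,}\end{cases}
\end{equation}
which is an RDD when $\Delta=0$. Rules that require several test scores to pass their own cutoffs are monotone too.

\begin{definition}[Marginal overlap]
Let $p_S=\bbP(Z=1\mid X_S)$. The \emph{marginal overlap} of $p$ in the model $\cS$ is
\[
\omega=\min_{S\in\cS}\ \essinf\ \min(p_S,1-p_S).
\]
\end{definition}

For example, let $X$ be uniform on $[-1,1]^d$ and treat exactly the subjects with $\sum_jX_j\ge0$. In the full model of order $k\le d$ we get $\omega=\bbP(X_1+\dots+X_{d-k}\ge k)$. This is positive if and only if $d>2k$, although no subject is randomized.

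\begin{definition}[Weak dependence]\label{def:dep}
The covariates are \emph{$B$-weakly dependent}, for $B\ge1$, if the following hold.
\begin{itemize}
\item[(a)] The indices split into at most $B$ classes such that, for each class $C$, the variables $X_j$ with $j\in C$ are independent given $X_{-C}$.
\item[(b)] The law of $X_j$ given $X_{-j}$ has a density $\kappa_j(\,\cdot\mid X_{-j})$ with values in $[1/B,B]$ with respect to the marginal law $P_j$ of $X_j$.
\item[(c)] For all $f\in L^2(P_X)$, $\var(f)\le B\sum_j\bbE[\var(f\mid X_{-j})]$.
\end{itemize}
\end{definition}

Independent covariates with any marginal distributions have $B=1$, by the inequality of Efron and Stein (1981). Ising models of bounded degree that satisfy Dobrushin's uniqueness condition uniformly are dependent examples with $B$ free of $d$. See Wu (2006) for (c).

\section{Efficiency and Marginal Overlap}\label{sec:eff}

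\subsection{Prospective efficiency}

Define a self-adjoint operator $N$ on $H$ by $\langle f,Ng\rangle=\bbE[(2p(X)-1)f(X)g(X)]$. For $u,v\in H$ we have $\bbE[(u+Zv)^2]=\|u\|^2+\|v\|^2+2\langle u,Nv\rangle$. The minimum over $u$ is $\|v\|^2-\|Nv\|^2$. Thus $I-N^2$ is the expected information per subject for $\gamma$ when $\beta$ is unknown. The RCT $p=1/2$ has $N=0$.

\begin{definition}[Efficiency]
The \emph{efficiency} of $p$ in the model $\cS$ is
\begin{equation}\label{eq:eff}
\Eff(p)=\inf_{u,v\in H,\ v\ne0}\frac{\bbE[(u(X)+Zv(X))^2]}{\|v\|^2}=1-\|N\|^2 .
\end{equation}
\end{definition}

This is a demanding criterion. Suppose that $\beta$ and $\gamma$ are fit in a finite-dimensional subspace of $H$, such as a spline space with any number of knots. By \eqref{eq:eff}, the prospective information matrix for $\gamma$ is at least $\Eff(p)$ times that of the RCT in the positive semi-definite order. So $\Eff(p)$ bounds the prospective D-, A- and c-efficiencies of all these regressions from below. If it is positive, then $\gamma$ is identified $P_X$-almost everywhere.

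The two arms can be studied separately. Let
\[
\lambda(p)=\inf\{\bbE[pf^2]:f\in H,\ \|f\|=1\}\quad\text{and}\quad\lambda_*=\min(\lambda(p),\lambda(1-p)).
\]
For $\|f\|=1$ we have $\langle f,Nf\rangle=2\bbE[pf^2]-1=1-2\bbE[(1-p)f^2]$. Therefore $\|N\|=1-2\lambda_*$, with $\lambda_*\le1/2$, and
\begin{equation}\label{eq:efflam}
\Eff(p)=4\lambda_*(1-\lambda_*).
\end{equation}

\subsection{Monotone designs}

\begin{theorem}\label{thm:main}
Let the covariates be $B$-weakly dependent, let $\cS$ be a model of order $k$, and let $p$ be a monotone design with marginal overlap $\omega$. Then $\Eff(p)>0$ if and only if $\omega>0$. In that case
\[
\frac{c\,\omega^{k+1}}{\log^{a}(e/\omega)}\le\Eff(p)\le4\omega(1-\omega),
\]
where $a<\infty$ depends only on $k$, and $c>0$ depends only on $k$ and $B$.
\end{theorem}

The upper bound is the efficiency of a lottery that treats everyone with probability $\omega$, so it is attained. The lower bound is the main content. It does not depend on $d$, on the number of terms in the model, or on the form of the rule. It holds even when $p$ takes only the values $0$ and $1$. It is also sharp apart from the logarithm and the constant.

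\begin{theorem}\label{thm:sharp}
Consider the full model of order $k\ge1$ with independent covariates.
\begin{itemize}
\item[(i)] For each $\omega\in(0,1/4]$ there are covariates and a monotone design with marginal overlap $\omega$ and $\Eff(p)\le2(4\omega)^{k+1}$.
\item[(ii)] There are covariates and a non-monotone design with $\omega\ge2^{-k-1}$ and $\Eff(p)=0$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), take $k+1$ Bernoulli$(2\omega)$ covariates and $p=\frac12\one\{\sum_jx_j\ge1\}$. The smallest value of $p_S$ is $\omega$, reached when $k$ covariates are zero, and $1-p_S\ge1/2$. Let $f(x)=\prod_j(1-x_j)-\prod_j(-x_j)$. The terms of order $k+1$ cancel, so $f\in H$. Also $|f|=1$ when all the $x_j$ are equal, and $f=0$ otherwise. Hence
\[
\lambda(p)\le\frac{(2\omega)^{k+1}}{2(1-2\omega)^{k+1}}\le\frac{(4\omega)^{k+1}}2,
\]
and \eqref{eq:efflam} applies.

For (ii), take $2k$ uniform random signs and $p=\frac12\one\{\sum_jx_j=0\}$. Given any $k$ of the signs, the others cancel them with probability at least $2^{-k}$. However, $f=\sum_jx_j$ has $\bbE[pf^2]=0$.
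\end{proof}

Some restriction on dependence is needed as well. The design in (ii) becomes monotone if $\one\{\sum_jX_j=0\}$ is recorded as a further covariate and left out of the model.

Theorem~\ref{thm:main} extends to any law whose density with respect to a $B$-weakly dependent law lies in $[1/B,B]$, because such a change of measure alters $\omega$ and $\lambda_*$ by factors of at most $B^2$. This includes the usual assumption of a density on a box that is bounded above and away from zero.

\subsection{Estimation}

By \eqref{eq:eff}, any fit $\hat\beta,\hat\gamma\in H$ has $\|\hat\gamma-\gamma\|^2$ at most $1/\Eff(p)$ times its mean squared prediction error, when the model holds. The prediction error involves only the pairs $(X,Z)$ that the design produces, while $\|\hat\gamma-\gamma\|$ involves every subject. Here are two explicit estimators. As in the prospective framework, they treat $P_X$ as known.

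\begin{theorem}\label{thm:est}
Suppose that $\Eff(p)>0$, that $p$ and $P_X$ are known, and that $\bbE[Y^2\mid X,Z]\le\bar\sigma^2$.
\begin{itemize}
\item[(i)] Let $H_0\subset H$ be a subspace of dimension $m$. There is an estimator with
\[
\bbE\|\hat\gamma-\gamma\|^2\le\frac1{\Eff(p)}\Bigl(\frac{2m\bar\sigma^2}n+2\,\mathrm{dist}(\beta,H_0)^2+3\,\mathrm{dist}(\gamma,H_0)^2\Bigr),
\]
whether or not $\beta$ and $\gamma$ lie in $H$.
\item[(ii)] Let $v=(I-N^2)^{-1}1$ and $w(x,z)=zv(x)-(Nv)(x)$. If $\beta,\gamma\in H$, then the sample mean of $w(X,Z)Y$ is unbiased for $\bbE[\gamma(X)]$. Its variance is at most $\bar\sigma^2\,\VIF(p)/n$, where
\[
\VIF(p)=\bbE[w^2]=\langle1,(I-N^2)^{-1}1\rangle\le1/\Eff(p).
\]
No weight that is unbiased for all $\beta,\gamma\in H$ has a smaller second moment.
\end{itemize}
\end{theorem}

For fixed $d$, bounded covariates and components of H\"older smoothness $s$, piecewise polynomials in (i) give mean squared error $O(n^{-2s/(2s+k)})$. This is the rate that Stone (1994) obtains with full support. The weight in (ii) takes the place of inverse probability weights, which do not exist here. It gives root-$n$ estimation of the average effect with no smoothness. In the RCT it is $w=Z$, with second moment one, so we call $\VIF(p)$ the variance inflation factor.

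\subsection{Scores with many small terms}

The constants in Theorem~\ref{thm:main} are far too conservative for planning a study. We can compute the efficiency when no single covariate has much effect on the score. Let $G$ be standard normal with density $\varphi$, and let $h_0=1,\ h_1(x)=x,\ h_2,\dots$ be its orthonormal Hermite polynomials.

\begin{theorem}\label{thm:limit}
Consider the full model of order $k\ge1$ with independent covariates. Let $R=\sum_jr_j(X_j)$ with $\bbE[r_j(X_j)]=0$, $|r_j|\le b$ and $\var(R)=1$. Let $p=\psi(R)$ for a nondecreasing $\psi:\bbR\to[0,1]$, and define a matrix $M$ by
\[
M_{lm}=\bbE[(2\psi(G)-1)h_l(G)h_m(G)],\qquad0\le l,m\le k.
\]
Then the following hold, with $C$ depending only on $k$.
\begin{itemize}
\item[(i)] $|\Eff(p)-(1-\|M\|^2)|\le Cb^{1/4}$ and $|\bbE[ZR]-M_{01}|\le Cb^{1/4}$.
\item[(ii)] If $\psi$ is not identically $0$ or identically $1$, then $\|M\|<1$. For fixed $k$ and $\psi$, $\VIF(p)=((I-M^2)^{-1})_{00}+O(b^{1/4})$ as $b\to0$.
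\item[(iii)] If $k=1$ and $\bbE[\psi(G)]=1/2$, then $\|Nf\|\le Cb^{1/4}\|f\|$ for every $f\in H$ orthogonal to $1$ and $R$.
\end{itemize}
\end{theorem}

The limits are the efficiencies of polynomial regression of degree $k$ on one Gaussian covariate. That parametric calculation therefore describes a nonparametric model, for any marginal distributions and any shapes of the components.

For the TBD \eqref{eq:tbd}, $M_{lm}=0$ when $l+m$ is even, while $M_{01}=2\varphi(\Delta)$ and $M_{12}=\sqrt2(1+\Delta^2)\varphi(\Delta)$. The limiting values for $k=1$ and $k=2$ are
\begin{align}
\Eff_1&=1-\frac2\pi e^{-\Delta^2},&\VIF_1&=\frac1{\Eff_1},\label{eq:k1}\\
\Eff_2&=1-\frac{2+(1+\Delta^2)^2}\pi e^{-\Delta^2},&\VIF_2&=1+\frac{2e^{-\Delta^2}}{\pi\,\Eff_2}.\label{eq:k2}
\end{align}
In the additive model, part (iii) shows that only the directions $1$ and $R$ lose information in the limit. Each keeps the fraction $\Eff_1$. The product $\Eff_1^2$ is the determinant ratio that Morrison and Owen (2024, Theorem 4) found for linear regression on Gaussian covariates.

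\section{Short-term Gain}\label{sec:gain}

Suppose that the score $R$ is the anticipated benefit of treatment, so that the anticipated gain is $\bbE[ZR]$. The RDD maximizes it. Our first corollary says that a window need only be as wide as the effect that $k$ covariates can have on the score.

\begin{corollary}\label{cor:window}
Let the covariates be independent, and let $R=\sum_jr_j(X_j)$ have median zero with $|r_j|\le b$. If $\Delta>2kb$, then the TBD \eqref{eq:tbd} has $\Eff(p)\ge c_k$ in every model of order $k$, where $c_k>0$ depends only on $k$. Its gain is within $\Delta\,\bbP(|R|<\Delta)$ of the maximum.
\end{corollary}

\begin{proof}
Replacing $k$ covariates by any fixed values changes $R$ by at most $2kb$. If $R\ge0$ before the replacement, then $p\ge1/2$ after it. By independence $p_S\ge1/4$, and likewise $1-p_S\ge1/4$. Now apply Theorem~\ref{thm:main}. The gain lost is $\bbE[|R|\one\{|R|<\Delta\}]$.
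\end{proof}

For additive models, the three-level design attains the best possible tradeoff in the limit.

\begin{corollary}\label{cor:front}
In the setting of Theorem~\ref{thm:limit} with $k=1$, let $p$ be the TBD \eqref{eq:tbd}. Every design $p'$ with at least the same anticipated gain, monotone or not, has $\Eff(p')\le\Eff(p)+Cb^{1/4}$ for an absolute constant $C$.
\end{corollary}

\begin{proof}
Every design has $\|N\|\ge|\langle R,N1\rangle|=|\bbE[ZR]|$, and hence efficiency at most $1-\bbE[ZR]^2$. The TBD has nonnegative gain and $\|M\|=M_{01}$. By Theorem~\ref{thm:limit}(i) it meets this bound to within $Cb^{1/4}$.
\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{ccccc}
\toprule
Randomized&Relative gain&$\VIF_1=1/\Eff_1$&$\VIF_2$&$1/\Eff_2$\\
\midrule
$0\%$&1.00&2.75&15.1&22.2\\
$25\%$&0.95&2.35&8.6&13.2\\
$50\%$&0.80&1.68&3.4&5.9\\
$75\%$&0.52&1.20&1.5&2.7\\
\bottomrule
\end{tabular}
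\caption{\label{tab:trade}Limiting values from \eqref{eq:k1} and \eqref{eq:k2}. The gain relative to the RDD is $e^{-\Delta^2/2}$.}
\end{table}

Table~\ref{tab:trade} shows how the value of a lottery depends on the interaction order. Randomizing half of the subjects costs a fifth of the gain. It improves the variance inflation by a factor of $1.6$ in the additive model, and by a factor of about $4.5$ with pairwise interactions. So a linear working model gives the right tradeoff for an additive response, and it can greatly understate the value of randomizing when there are interactions.

\section{Discussion}\label{sec:disc}

For monotone designs and weakly dependent covariates, the overlap condition for a model of order $k$ involves only $k$ covariates at a time. It can be examined before any response is collected. Moreover, the relevant probabilities $p_S$ are under the designer's control through the score and the window.

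The conclusions outside the window do rely on the model. Theorem~\ref{thm:est}(i) tolerates small departures from it, but no data can rule out a high-order interaction that is confined to unobserved pairs $(X,Z)$. The results also require that no term of the model come arbitrarily close to deciding the treatment. A linear score in independent Gaussian covariates with a finite window has $\omega=0$ in the additive model, unless its terms are capped. Covariates that share a strong common factor need not satisfy Definition~\ref{def:dep} with $B$ free of $d$.

We have not tried to optimize the constants, and the exponent $a$ from our proof grows exponentially with $k$. We do not know whether the logarithm in Theorem~\ref{thm:main} can be removed.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angrist, J. D. and Rokkanen, M. (2015). Wanna get away? Regression discontinuity estimation of exam school effects away from the cutoff. \emph{J. Amer. Statist. Assoc.}, 110.

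Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier}, 20.

Cai, Y., Kalavasis, A., Mamali, K., Mehrotra, A. and Zampetakis, M. (2025). What makes treatment effects identifiable? Characterizations and estimators beyond unconfoundedness. arXiv:2506.04194.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\bbR^n$. \emph{Math. Res. Lett.}, 8.

D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. \emph{J. Econometrics}, 221.

Deaner, B. and Kwon, S. (2025). Extrapolation in regression discontinuity design using comonotonicity. arXiv:2507.00289.

Diakonikolas, I., Servedio, R. A., Tan, L.-Y. and Wan, A. (2010). A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions. \emph{IEEE Conference on Computational Complexity}.

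Dong, K. and Ma, T. (2022). First steps toward understanding the extrapolation of nonlinear models to unseen domains. arXiv:2211.11719.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.}, 9.

Fei, Y. and Ferreira Pinto Jr., R. (2025). On the spectral expansion of monotone subsets of the hypercube. \emph{APPROX/RANDOM}.

Goldberger, A. S. (1972). Selection bias in evaluating treatment effects: some formal illustrations. Institute for Research on Poverty, University of Wisconsin.

Huang, J. Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. \emph{Ann. Statist.}, 26.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Kalavasis, A., Zadik, I. and Zampetakis, M. (2024). Transfer learning beyond bounded density ratios. arXiv:2403.11963.

Kluger, D. M. and Owen, A. B. (2023). Kernel regression analysis of tie-breaker designs. \emph{Electron. J. Stat.}, 17.

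Li, H. H. and Owen, A. B. (2023). A general characterization of optimal tie-breaker designs. \emph{Ann. Statist.}, 51.

Morrison, T. P. and Owen, A. B. (2024). Multivariate tie-breaker designs. arXiv:2202.10030.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.}, 171.

Nourdin, I. and Poly, G. (2013). Convergence in total variation on Wiener chaos. \emph{Stochastic Process. Appl.}, 123.

O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

Owen, A. B. and Varian, H. (2020). Optimizing the tie-breaker regression discontinuity design. \emph{Electron. J. Stat.}, 14.

Petrov, V. V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.

Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. \emph{Ann. Statist.}, 22.

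Wilder, B. and Welle, P. (2024). Learning treatment effects while treating those in need. arXiv:2407.07596.

Wu, L. (2006). Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. \emph{Ann. Probab.}, 34.

\endgroup

\appendix
\section{Proofs}\label{sec:proofs}

We prove two lemmas on the Boolean cube and then transfer the second one to general covariates. Write $L(t)=\log(e/t)$ for $t\in(0,1]$. In the lemmas, $C$ and $a$ denote constants that depend only on $k$ and may change between appearances.

Let $\xi$ be uniform on a cube of signs of any finite dimension, and let $\xi^{(j)}$ be $\xi$ with sign $j$ reversed. Put $D_jF=(F|_{\xi_j=1}-F|_{\xi_j=-1})/2$. If $F$ is a polynomial of degree at most $k$, then $D_jF$ has degree at most $k-1$ and does not involve $\xi_j$. For such $F$,
\begin{equation}\label{eq:basic}
\var(F)\le\sum_j\|D_jF\|^2\le k\|F\|^2\quad\text{and}\quad\|F\|_q\le(q-1)^{k/2}\|F\|\quad(q\ge2).
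\end{equation}
The first statement follows from Parseval's identity. The second is the hypercontractive inequality of Bonami (1970); see O'Donnell (2014, Theorem 9.21).

For $\alpha\in(0,1]$ let $q=4L(\alpha)$ and $K=K(\alpha)=2q^k$. Then $q\ge4$ and $\alpha^{-2/q}\le2$. If $\bbP(E)\le s\alpha$ with $s\le1$, then H\"older's inequality and \eqref{eq:basic} give
\begin{equation}\label{eq:small}
\bbE[\one_EF^2]\le(s\alpha)^{1-2/q}q^k\|F\|^2\le K\sqrt s\,\alpha\|F\|^2 .
\end{equation}

For an increasing set $A$, let $A_S$ be the set of points that lie in $A$ after their signs in $S$ are set to $-1$. It is an increasing subset of $A$. In particular, $A_j=A_{\{j\}}$ is the set where both $\xi$ and $\xi^{(j)}$ lie in $A$. Call $A$ \emph{$k$-balanced} if $\bbP(A_S)\ge\bbP(A)/2$ whenever $|S|\le k$.

\begin{lemma}\label{lem:bal}
Let $A$ be increasing and $k$-balanced with $\bbP(A)=\alpha>0$. Every $F$ of degree at most $k$ satisfies $\alpha\|F\|^2\le CL(\alpha)^a\,\bbE[\one_AF^2]$.
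\end{lemma}

\begin{proof}
The case $k=0$ is trivial. For the induction step, let $\delta=\bbE[\one_AF^2]$ and $V=\sum_j\|D_jF\|^2$. Each $A_j$ has probability between $\alpha/2$ and $\alpha$. It is $(k-1)$-balanced, because $(A_j)_S=A_{S\cup\{j\}}$. By induction, there is $\theta\in(0,1]$ with $1/\theta\le CL(\alpha)^a$ such that $\sum_j\bbE[\one_{A_j}(D_jF)^2]\ge2\theta\alpha V$. Replacing $F$ by $-F$ if necessary, we have
\begin{equation}\label{eq:pos}
\sum_j\bbE[\one_{A_j}(D_jF)_+^2]\ge\theta\alpha V .
\end{equation}

Set $s=(\theta/(4K))^2$ and $\rho=s/k$, and take any $t>0$ with $t^2>2\delta/(s\alpha)$. Define
\[
\bar F=t+\max(-t,\min(F,t))\quad\text{and}\quad g=\one_A\bar F,
\]
so that $0\le g\le2t\one_A$. Monotonicity of $A$ gives
\begin{equation}\label{eq:mono}
D_jg\ge\one_{A_j}D_j\bar F .
\end{equation}
Indeed, equality holds on $A_j$. Elsewhere $g$ vanishes at the lower end of the edge and is nonnegative at the upper end.

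Let $E_j$ be the event that $\xi$ or $\xi^{(j)}$ lies in $A\cap\{|F|>t\}$. Then $\bbP(E_j)\le2\delta/t^2\le s\alpha$. On $A_j\setminus E_j$ we have $D_j\bar F=D_jF$. At every point, $D_j\bar F$ lies between $0$ and $D_jF$.

Fix a set $T$ of coordinates. For $j\in T$ define
\[
m_j=\bbE[D_jF\mid\xi_{-T}],\qquad v_j=(m_j)_+,\qquad e_j=D_jF-m_j .
\]
Since $v_j$ does not involve $\xi_j$, we can integrate by parts:
\begin{equation}\label{eq:parts}
\sum_{j\in T}\bbE[v_jD_jg]=\bbE\Bigl[g\sum_{j\in T}\xi_jv_j\Bigr].
\end{equation}

We first bound the right side from above. Given $\xi_{-T}$, the sum is linear in $\xi_T$. Apply \eqref{eq:basic} conditionally, then the triangle inequality in $L^{q/2}$, and then \eqref{eq:basic} to each $m_j$. This gives
\[
\Bigl\|\sum_{j\in T}\xi_jv_j\Bigr\|_q^2\le q\Bigl\|\sum_{j\in T}v_j^2\Bigr\|_{q/2}\le q\sum_{j\in T}\|m_j\|_q^2\le q^kV .
\]
By H\"older's inequality, \eqref{eq:parts} is at most $2t\alpha^{1-1/q}\sqrt{q^kV}\le2t\alpha\sqrt{KV}$.

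Next we bound the left side from below. We have $v_j\ge0$ and $|v_j-(D_jF)_+|\le|e_j|$. With \eqref{eq:mono} and the properties of $D_j\bar F$, this gives
\begin{equation}\label{eq:point}
v_jD_jg\ge\one_{A_j}(D_jF)_+^2-\one_{E_j}(D_jF)^2-\one_A|e_j|\,|D_jF| .
\end{equation}
By \eqref{eq:small} and the Cauchy--Schwarz inequality, the two subtracted terms have expectations at most $K\sqrt s\,\alpha\|D_jF\|^2$ and $K\alpha\|e_j\|\,\|D_jF\|$.

Now let $T$ contain each coordinate independently with probability $\rho$. The function $e_j$ consists of those monomials of $D_jF$ that involve a coordinate in $T$. Each monomial has fewer than $k$ coordinates, none equal to $j$. So, given $j\in T$, the mean of $\|e_j\|^2$ is at most $k\rho\|D_jF\|^2$, and the mean of $\|e_j\|$ is at most $\sqrt s\,\|D_jF\|$. By \eqref{eq:pos} and \eqref{eq:point}, the average of \eqref{eq:parts} over $T$ is at least
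\[
\rho\alpha V(\theta-2K\sqrt s)=\rho\theta\alpha V/2 .
\]

Comparing the two bounds gives $V\le16Kt^2/(\rho\theta)^2$. Letting $t^2$ decrease to $2\delta/(s\alpha)$, we get
\[
\alpha V\le\frac{32K\delta}{s\rho^2\theta^2}\le CL(\alpha)^a\delta .
\]
Finally, \eqref{eq:basic} and \eqref{eq:small} give
\[
\alpha(\bbE F)^2\le2\delta+2\bbE[\one_A(F-\bbE F)^2]\le2\delta+2K\alpha V,
\]
and $\|F\|^2\le(\bbE F)^2+V$.
\end{proof}

The next lemma has no balance or overlap assumption. That is what will let us average it over random cubes.

\begin{lemma}\label{lem:markov}
Let $w$ be a nondecreasing function from the cube to $[0,1]$, and let $F$ have degree at most $k$, where $k\ge1$. For every $\zeta\in(0,1]$,
\[
\sum_j\bbE\bigl[\min\bigl(w(\xi),w(\xi^{(j)})\bigr)(D_jF)^2\bigr]\le CL(\zeta)^a\,\bbE[wF^2]+\zeta\|F\|^2 .
\]
\end{lemma}

\begin{proof}
Integrating over the level sets $\{w>y\}$ for $0<y<1$ reduces the claim to $w=\one_A$ with $A$ increasing. The left side is then $\sum_j\bbE[\one_{A_j}(D_jF)^2]$. Set $\tau=\zeta^2/(2k^29^k)$ and $\ell=\lceil2^{k+5}\log(1/\tau)\rceil$.

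We partition the cube into subcubes in $\ell$ rounds, starting with the whole cube as the only cell. Let $\alpha_Q=\bbP(A\mid Q)$. Call a cell $Q$ balanced if $A\cap Q$ is $k$-balanced as a subset of $Q$. This includes the case $\alpha_Q=0$. Balanced cells are never split. An unbalanced cell has a set $S$ of at most $k$ free coordinates such that setting them to $-1$ leaves $A$ with density below $\alpha_Q/2$. In each round we split every unbalanced cell according to the signs in one such set.

Let $Q'$ be a uniformly chosen child of a split cell $Q$, and let $U=\alpha_{Q'}/\alpha_Q$. Then $\bbE[U]=1$ and $\bbP(U<1/2)\ge2^{-k}$, so
\[
\bbE\bigl[\sqrt U\bigr]=1-\tfrac12\bbE\bigl[(\sqrt U-1)^2\bigr]\le1-2^{-k-5}.
\]
Hence the sum of $\bbP(Q)\sqrt{\alpha_Q}$ over the cells created in round $i$ is at most $(1-2^{-k-5})^i$. Every unbalanced final cell was created in round $\ell$, and $\alpha_Q\le\sqrt{\alpha_Q}$. The part of $A$ in unbalanced final cells therefore has probability at most $\tau$. Call a final cell \emph{good} if it is balanced and $\alpha_Q\ge\tau$. The part of $A$ outside the good cells has probability at most $2\tau$.

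We divide the pairs $(\xi,j)$ into three groups. The first has $j$ fixed in the final cell of $\xi$. This group is unchanged by $\xi\mapsto\xi^{(j)}$, because those two points share a cell until a split uses $j$. Also $(D_jF)^2\le(F(\xi)^2+F(\xi^{(j)})^2)/2$, and each cell fixes at most $k\ell$ coordinates. So this group contributes at most $k\ell\,\bbE[\one_AF^2]$.

The second group has $j$ free and $\xi$ outside the good cells. By the Cauchy--Schwarz inequality and \eqref{eq:basic}, it contributes at most
\[
\sqrt{2\tau}\sum_j\|D_jF\|_4^2\le\sqrt{2\tau}\,3^kk\|F\|^2=\zeta\|F\|^2 .
\]

The third group has $j$ free and $\xi$ in a good cell $Q$. Applying \eqref{eq:small}, \eqref{eq:basic} and Lemma~\ref{lem:bal} within $Q$ gives
\[
\sum_{j\text{ free}}\bbE[\one_A(D_jF)^2\mid Q]\le kK(\alpha_Q)\,\alpha_Q\,\bbE[F^2\mid Q]\le CL(\tau)^a\,\bbE[\one_AF^2\mid Q].
\]
Multiply by $\bbP(Q)$ and sum over the good cells. The lemma follows because $\ell$ and $L(\tau)$ are both at most $CL(\zeta)$.
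\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
For $S\in\cS$, the indicators of the events $\{p_S<y\}$ and $\{1-p_S<y\}$ lie in $H$. For each $y>\omega$, one of these events has positive probability for some $S$, and then $\lambda_*\le y$. So $\lambda_*\le\omega$. By \eqref{eq:efflam}, this proves the upper bound, and it shows that $\Eff(p)=0$ when $\omega=0$.

For the lower bound we prove the following statement by induction on $k$. If $p$ is monotone, $\cS$ has order $k$, and $p_S\ge\omega>0$ almost surely for all $S\in\cS$, then
\begin{equation}\label{eq:onesided}
\bbE[pf^2]\ge c_k\,\omega^{k+1}L(\omega)^{-a_k}\|f\|^2\quad\text{for all }f\in H(\cS).
\end{equation}
Here $a_k\ge0$ depends only on $k$, and $c_k\in(0,1]$ depends only on $k$ and $B$. The design $1-p$ is also monotone, with $-r_j$ in place of $r_j$. So \eqref{eq:onesided} and \eqref{eq:efflam} prove the theorem.

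For $k=0$, $f$ is constant and \eqref{eq:onesided} holds with $c_0=1$ and $a_0=0$. For $k\ge1$, it is enough to take $f$ of the form \eqref{eq:anova} with $\|f\|=1$. Let $\delta=\bbE[pf^2]$. Let $X^{(j)}$ be $X$ with entry $j$ redrawn from its conditional law given $X_{-j}$. We will bound
\[
\cE=\sum_j\bbE\Bigl[\min\bigl(p(X),p(X^{(j)})\bigr)\bigl(f(X)-f(X^{(j)})\bigr)^2\Bigr]
\]
from both sides.

\emph{Upper bound on $\cE$.} Fix one class from Definition~\ref{def:dep}(a), and condition on the covariates outside it. Independently for each $j$ in the class, draw two independent values from the conditional law of $X_j$. Label them $X_j^-$ and $X_j^+$ so that $r_j(X_j^-)\le r_j(X_j^+)$. For independent uniform signs $\xi$, let $X(\xi)$ use $X_j^+$ when $\xi_j=1$ and $X_j^-$ when $\xi_j=-1$.

The random signs undo the sorting. Also, by conditional independence, the law used for $X_j$ equals its law given $X_{-j}$. Therefore $(X(\xi),X(\xi^{(j)}))$ has the same distribution as $(X,X^{(j)})$. Given everything except $\xi$, the function $w(\xi)=p(X(\xi))$ is nondecreasing. The function $F(\xi)=f(X(\xi))$ is a sum of functions of at most $k$ signs, so it has degree at most $k$. Apply Lemma~\ref{lem:markov}, take expectations, and sum over the classes. This yields
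\begin{equation}\label{eq:upper}
\cE\le4B\bigl(CL(\zeta)^a\delta+\zeta\bigr)\quad\text{for all }\zeta\in(0,1].
\end{equation}

\emph{Lower bound on $\cE$.} If $\{j\}\notin\cS$, then $f$ does not involve $x_j$. Otherwise
\[
\cS_j=\{S:j\notin S,\ S\cup\{j\}\in\cS\}
\]
is a model of order $k-1$. Let $p^y$ and $f^y$ be $p$ and $f$ with $x_j$ replaced by $y$. The design $p^y$ is monotone. By Definition~\ref{def:dep}(b) and Fubini's theorem, $f^y-f^{y'}\in H(\cS_j)$ for $P_j\otimes P_j$-almost all $(y,y')$. For $S\in\cS_j$ and almost all $y$, Bayes' formula gives
\[
\omega\le\bbE[p\mid X_j=y,X_S]=\frac{\bbE[p^y\kappa_j(y\mid X_{-j})\mid X_S]}{\bbE[\kappa_j(y\mid X_{-j})\mid X_S]}\le B^2\,\bbE[p^y\mid X_S]
\]
almost surely. By monotonicity, the function $\min(p^y,p^{y'})$ equals $p^y$ if $r_j(y)\le r_j(y')$, and it equals $p^{y'}$ otherwise. The induction hypothesis now gives
\[
\bbE\bigl[\min(p^y,p^{y'})(f^y-f^{y'})^2\bigr]\ge\lambda'\,\bbE\bigl[(f^y-f^{y'})^2\bigr],
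\]
where $\lambda'=c_{k-1}(\omega/B^2)^kL(\omega/B^2)^{-a_{k-1}}\le1$.

Integrate this against $P_j\otimes P_j$. The joint law of $X_j$, its redrawn value and $X_{-j}$ has a density in $[B^{-2},B^2]$ with respect to the product of their marginal laws. Summing over $j$ and using Definition~\ref{def:dep}(c), we find
\begin{equation}\label{eq:lower}
\cE\ge B^{-4}\lambda'\sum_j\bbE\bigl[(f(X)-f(X^{(j)}))^2\bigr]\ge2B^{-5}\lambda'\,\var(f).
\end{equation}

\emph{Combining the bounds.} Take $\zeta=\omega\lambda'/(32B^6)$. Then \eqref{eq:upper} and \eqref{eq:lower} give
\[
\var(f)\le\frac{2B^6CL(\zeta)^a}{\lambda'}\,\delta+\frac\omega{16}.
\]
If $\var(f)\ge\omega/8$, it follows that $\delta\ge\omega\lambda'/(32B^6CL(\zeta)^a)$. Both $L(\zeta)$ and $L(\omega/B^2)$ are at most $L(\omega)$ times a constant that depends only on $k$ and $B$. So \eqref{eq:onesided} holds in this case. If $\var(f)<\omega/8$, we use $f^2\ge(\bbE f)^2/2-(f-\bbE f)^2$ and $\bbE[p]\ge\omega$ to get
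\[
\delta\ge\frac\omega2\bigl(1-\var(f)\bigr)-\var(f)\ge\frac\omega4 .
\]
This completes the induction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:est}]
For (i), since $\Eff(p)>0$, the functions $u+Zv$ with $u,v\in H_0$ form a space of dimension $2m$. Let $\phi_1,\dots,\phi_{2m}$ be an orthonormal basis for it under the law of $(X,Z)$. Let $\mu^*$ be the projection of $\mu=\beta+Z\gamma$ on this space. Estimate coefficient $l$ of $\mu^*$ by the sample mean of $Y\phi_l(X,Z)$. The resulting fit $\hat\mu=\hat\beta+Z\hat\gamma$ is unbiased for $\mu^*$, and $\bbE\|\hat\mu-\mu^*\|^2\le2m\bar\sigma^2/n$.

Let $\beta_0$ and $\gamma_0$ be the projections of $\beta$ and $\gamma$ on $H_0$, and let $\mu_0=\beta_0+Z\gamma_0$. Then $\|\mu^*-\mu_0\|\le\|\mu-\mu_0\|$. By \eqref{eq:eff},
\[
\Eff(p)\,\bbE\|\hat\gamma-\gamma_0\|^2\le\bbE\|\hat\mu-\mu_0\|^2\le\frac{2m\bar\sigma^2}n+2\|\beta-\beta_0\|^2+2\|\gamma-\gamma_0\|^2 .
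\]
Now use $\|\hat\gamma-\gamma\|^2=\|\hat\gamma-\gamma_0\|^2+\|\gamma-\gamma_0\|^2$ and $\Eff(p)\le1$.

For (ii), the definition of $N$ gives
\[
\bbE[wY]=\langle Nv,\beta\rangle+\langle v,\gamma\rangle-\langle Nv,\beta\rangle-\langle N^2v,\gamma\rangle=\langle1,\gamma\rangle,
\]
and $\bbE[w^2]=\|v\|^2-\|Nv\|^2=\langle1,v\rangle$. Also $\bbE[w^2Y^2]\le\bar\sigma^2\bbE[w^2]$. Any other square-integrable unbiased weight differs from $w$ by a function orthogonal to every $\beta+Z\gamma$ with $\beta,\gamma\in H$. Since $w$ itself has that form, its second moment is the smallest.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:limit}]
We may assume that $b\le1$. Write $\sigma=2\psi-1$. We use the standard facts about Wiener chaos in Janson (1997).

Let $H_j$ be the space of square-integrable functions of $X_j$ with mean zero. By independence, each $u\in L^2(P_X)$ is an orthogonal sum of components $u_S\in\bigotimes_{j\in S}H_j$. Let $W$ be a centered Gaussian process on $\bigoplus_jH_j$ with $\bbE[W(u)W(u')]=\langle u,u'\rangle$. The map
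\[
J\prod_{j\in S}u_j=\prod_{j\in S}W(u_j),\qquad u_j\in H_j,
\]
extends to a linear isometry on $L^2(P_X)$. It sends $u_S$ into the chaos of degree $|S|$. So it sends $H$ into the sum $\cG$ of the chaoses of degree at most $k$. Take $G=W(R)=JR$. Let $\cL$ be the operator that multiplies the chaos of degree $m$ by $m$.

\emph{Step 1: multiplication by the score.} We claim that there is a linear map $\cD$ with
\begin{equation}\label{eq:comm}
J(Ru)-G\,Ju=\cL\cD u\quad\text{and}\quad\|\cD u\|\le2b\|u\|\quad\text{for all }u\in L^2(P_X).
\end{equation}
If $j\notin S$, then $J(r_ju_S)=W(r_j)Ju_S$. If $j\in S$, let $\bbE_j$ integrate out $X_j$ and write
\[
r_ju_S=\bbE_j[r_ju_S]+z_{j,S}\quad\text{and}\quad W(r_j)Ju_S=J\,\bbE_j[r_ju_S]+y_{j,S}.
\]
The term $z_{j,S}$ lies in component $S$ and has norm at most $b\|u_S\|$.

For $u_j\in H_j$, the variable $W(r_j)W(u_j)-\langle r_j,u_j\rangle$ lies in the second chaos of $W(H_j)$. Its variance is $\|r_j\|^2\|u_j\|^2+\langle r_j,u_j\rangle^2\le2b^2\|u_j\|^2$. Taking the tensor product with the other coordinates gives $\|y_{j,S}\|^2\le2b^2\|u_S\|^2$. Moreover, $y_{j,S}$ has chaos degree two in block $j$, one in the other blocks of $S$, and zero elsewhere. So the $y_{j,S}$ are mutually orthogonal.

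The identity in \eqref{eq:comm} now holds with
\[
\cD u=\sum_{S\ne\emptyset}\frac1{|S|}\sum_{j\in S}Jz_{j,S}-\sum_{S\ne\emptyset}\frac1{|S|+1}\sum_{j\in S}y_{j,S}.
\]
Each of the two sums has norm at most $b\|u\|$, which proves the claim.

\emph{Step 2: comparison of quadratic forms.} Let $f\in H$ with $\|f\|=1$, and let $g=Jf$. Extend $J$ and $\cD$ to complex functions, and define
\[
\Lambda(s)=\bbE\bigl[e^{i(t-s)G}g\,J(e^{isR}f)\bigr].
\]
Then $\Lambda(0)=\bbE[e^{itG}g^2]$ and $\Lambda(t)=\bbE[e^{itR}f^2]$. Both $e^{i(t-s)G}g$ and $J(e^{isR}f)$ are differentiable in $L^2$, because $Gg\in L^2$ and $R$ is bounded. By \eqref{eq:comm} and the self-adjointness of $\cL$,
\[
|\Lambda'(s)|\le2b\,\bigl\|\cL(e^{i(t-s)G}g)\bigr\| .
\]
The product rule gives
\[
\cL(e^{isG}g)=e^{isG}\bigl(\cL g+(s^2+isG)g-2is\,\partial g\bigr),
\]
where $\partial$ is the derivative in the coordinate $G$. On $\cG$, the operators $\cL$ and $\partial$ and multiplication by $G$ have norms at most $k$, $\sqrt k$ and $2\sqrt{k+1}$. Therefore
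\begin{equation}\label{eq:char}
\bigl|\bbE[e^{itR}f^2]-\bbE[e^{itG}g^2]\bigr|\le Cb|t|(1+t^2).
\end{equation}

These are the characteristic functions of $R$ and $G$ under the probability measures with densities $f^2$ and $g^2$. Expand
\begin{equation}\label{eq:expand}
g=\sum_{l=0}^kh_l(G)g_l,
\end{equation}
where $(g_0,\dots,g_k)$ is independent of $G$ and $\sum_l\|g_l\|^2=1$. By the Cauchy--Schwarz inequality, the reweighted law of $G$ has density at most $\varphi(x)\sum_{l\le k}h_l(x)^2\le C$.

Esseen's smoothing inequality (Petrov, 1995, Chapter 5) applies to two laws with characteristic functions $\chi_1$ and $\chi_2$, one of which has density at most $m$. For every $T>0$, it bounds the largest difference of their distribution functions by an absolute constant times
\[
\int_{-T}^T\frac{|\chi_1(t)-\chi_2(t)|}{|t|}\rd t+\frac mT .
\]
With \eqref{eq:char} and $T=b^{-1/4}$, this is at most $Cb^{1/4}$. The function $\psi$ is a mixture of constants and indicators of half-lines, so
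\[
\bigl|\bbE[\sigma(R)f^2]-\bbE[\sigma(G)g^2]\bigr|\le Cb^{1/4}.
\]
Let $\Gamma$ act on $\cG$ by multiplying by $\sigma(G)$ and projecting back on $\cG$. From now on, regard $J$ as a map from $H$ to $\cG$. The norm of a self-adjoint operator is the largest absolute value of its quadratic form on the unit sphere, so we have shown that
\begin{equation}\label{eq:opclose}
\|N-J^*\Gamma J\|\le Cb^{1/4}.
\end{equation}

\emph{Step 3: reduction to $M$.} By \eqref{eq:expand}, $\bbE[\sigma(G)g^2]=\bbE\sum_{l,m}M_{lm}g_lg_m$. Its absolute value is at most $\|M\|$, and so $\|N\|\le\|M\|+Cb^{1/4}$.

For $y\in\bbR^{k+1}$ let $Uy=\sum_ly_lh_l(R)\in H$ and $U_0y=\sum_ly_lh_l(G)\in\cG$. The map $U_0$ is an isometry with $\Gamma U_0=U_0M$. For $l<k$, \eqref{eq:comm} gives $\|J(R^{l+1})-G\,J(R^l)\|\le2kb\|J(R^l)\|$. Multiplication by $G$ is bounded on $\cG$, so induction on $l$ gives $\|J(R^l)-G^l\|\le Cb$ for $l\le k$. Hence $\|JU-U_0\|\le Cb$. With \eqref{eq:opclose} and $J^*J=I$, it follows that
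\begin{equation}\label{eq:inter}
\|U^*U-I\|\le Cb\quad\text{and}\quad\|NU-UM\|\le Cb^{1/4}.
\end{equation}

Applying \eqref{eq:inter} to an eigenvector of $M$ whose eigenvalue has the largest absolute value gives $\|N\|\ge\|M\|-Cb^{1/4}$. The first two coordinate vectors satisfy $Ue_0=1$ and $Ue_1=R$. So \eqref{eq:inter} also shows that $\bbE[ZR]=\langle Ue_1,NUe_0\rangle$ is within $Cb^{1/4}$ of $M_{01}$. This proves (i).

For (ii), each of $\psi$ and $1-\psi$ is positive on a half-line, and no nonzero polynomial vanishes on a half-line. So $I+M$ and $I-M$ are positive definite, and $\|M\|<1$. By (i), $(I-N^2)^{-1}$ is uniformly bounded for small $b$. Now
\[
(I-N^2)^{-1}U-U(I-M^2)^{-1}=(I-N^2)^{-1}(N^2U-UM^2)(I-M^2)^{-1}
\]
has norm $O(b^{1/4})$ by \eqref{eq:inter}. Apply it to $e_0$, take the inner product with $Ue_0$, and use \eqref{eq:inter} once more.

For (iii), $Jf=W(f)$ is independent of $G$. Therefore $\Gamma Jf=\bbE[\sigma(G)]\,Jf=0$, and the claim follows from \eqref{eq:opclose}.
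\end{proof}

\end{document}
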